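# Restoring the Consistency of Local Hypotheses: A Classification by Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns from examples may hold hypotheses that are jointly inconsistent with its data although none of them has a known counterexample. It can find a false one by testing unknown facts about known individuals. This paper determines how many tests are needed for any fixed finite set of *local* hypotheses. Each such hypothesis is guarded by a single recorded fact and constrains the unary properties of the individuals in that fact, and only unary properties are tested.

With $n$ known individuals, the worst-case number of tests is $O(1)$, $\Theta(\log n)$, $\Theta(n/\log n)$ or $\Theta(n)$. No other rate occurs, and the rate can be computed from the hypotheses. Randomisation lowers the third rate to $\Theta(\sqrt n)$ and leaves the others unchanged. Equivalently, the result classifies all finite constraint languages by the query complexity of finding a violated constraint in an unsatisfiable instance.

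## 1. Introduction

In the model of [Delgrande 87], a learner knows finitely many ground facts and entertains general hypotheses that those facts do not refute. Such hypotheses need not be consistent. Delgrande's remedy is to test selected "knowable but unknown" ground instances. His procedure follows a derivation in his algebra of hypotheses, and its cost is linear in the length of that derivation. He leaves aside how many tests are really needed, although the purpose of selecting instances is to avoid testing them all.

Following a derivation can be very wasteful. Suppose that a trait is conjectured to pass from parent to child, and that the data show a line of $n$ descendants whose first member has the trait and whose last does not. The derivation has about $n$ steps, but binary search locates a counterexample with about $\log n$ tests. If the conjecture is that a child has the trait whenever both parents do, no comparable search is available. Three questions suggest themselves:

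1. For which hypotheses does something like binary search succeed?
2. For which can the learner leave almost all individuals untested?
3. What other behaviour is possible?

All three are answered here for local hypotheses. Section 2 states the classification. Sections 3 and 4 give the upper bounds and section 5 the lower bounds. Section 6 compares the result with its nearest predecessors.

### 1.1. The Approach

The following assumptions are in force throughout.

1. There are *recorded* predicates, of any arity, and unary *tested* predicates.
2. The data are a finite set of ground atoms over the recorded predicates.
3. The hypotheses form a fixed finite set. Each has the form $\forall\bar x\,(R(\bar x)\supset\varphi)$, where $R$ is recorded and $\varphi$ is a Boolean combination of tested predicates applied to members of $\bar x$.
4. Tests are answered correctly, and only tests are counted.

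Hypotheses as in (3) are called *local*. They include Delgrande's hypotheses $R\uparrow_h\alpha\subseteq_h\beta$, which say that the image of $\alpha$ under $R$ lies in $\beta$, for Boolean terms $\alpha,\beta$ over tested predicates. A known literal such as $P(a)$ can be entered by means of a recorded predicate $T$ and the hypothesis $T\subseteq_h P$.

Given data inconsistent with the hypotheses, the learner must find a false instance of a hypothesis. It can then discard that hypothesis and, if necessary, repeat with those that remain. The table shows the four possible costs. In each example the data may also contain known literals.

| Typical hypothesis | Deterministic | Randomised |
|---|---|---|
| ravens are black | $O(1)$ | $O(1)$ |
| a trait passes from parent to child | $\Theta(\log n)$ | $\Theta(\log n)$ |
| a trait of both parents passes to the child | $\Theta(n/\log n)$ | $\Theta(\sqrt n)$ |
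| neighbours differ in colour (three colours) | $\Theta(n)$ | $\Theta(n)$ |

### 1.2. Related Work

Finding a falsified clause by queries was studied in [Lovász et al 95]. Its deterministic cost is the depth of resolution refutations. Sharp bounds are known for particular families, notably the Horn formulas arising from pebble games [Paul et al 77], [Dymond and Tompa 85], [Chan 13]. Tseitin formulas and pebbling formulas are the usual sources of lower bounds [Göös and Pitassi 14].

The algebraic theory of constraint satisfaction supplies the dividing lines. The templates solvable by local consistency, said to have *bounded width*, are characterised in [Barto and Kozik 14]. Weaker sufficient consistency conditions appear in [Kozik 21] and [Brady 22]. The class that turns out to have logarithmic cost was singled out in [Larose and Tesson 09].

## 2. Hypotheses, Templates and Tests

### 2.1. Initial Considerations

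The *type* of an individual is the list of its values on the tested predicates. Let $A$ be the set of types. Interpret each recorded predicate $R$ as the set of tuples of types satisfying all hypotheses guarded by $R$. This gives a finite relational structure $\mathbf A$, the *template*. Up to homomorphic equivalence every finite structure arises in this way: map a set of types onto it and take preimages of its relations.

The data now form an *instance* of the constraint satisfaction problem for $\mathbf A$. Individuals are variables and recorded facts are constraints. The domain of application is a hidden assignment $\sigma$ of types to variables. At the price of a constant factor, a *test* reveals $\sigma(x)$ for one variable $x$.

**Definition:** A *strategy* for an unsatisfiable instance makes tests adaptively and names a constraint that $\sigma$ violates. $\mathrm{Det}(n)$ is the least $q$ such that every unsatisfiable instance with at most $n$ variables has a deterministic strategy making at most $q$ tests. $\mathrm{Rand}(n)$ is defined likewise for randomised strategies that are correct with probability at least $2/3$ for every $\sigma$.

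All constants below may depend on $\mathbf A$. We write $r$ for its largest arity.

Let $h$ retract $\mathbf A$ onto its core. The two templates have the same unsatisfiable instances, and a constraint violated by $h\circ\sigma$ is violated by $\sigma$. An assignment into the core violates the same constraints in both. Hence both costs are unchanged on passing to the core, and we assume that $\mathbf A$ is a core: all its endomorphisms are automorphisms.

### 2.2. The Algebra of a Set of Hypotheses

Let $\mathbb A$ be the algebra on $A$ whose operations are the idempotent polymorphisms of $\mathbf A$, that is, the operations that preserve every relation and satisfy $f(x,\dots,x)=x$.

**Definition:** A *Kearnes–Kiss chain* is a sequence of idempotent ternary term operations $d_0,\dots,d_m$ with $d_0(x,y,z)=x$ and $d_m(x,y,z)=z$ such that

- for even $i<m$: $d_i(x,y,y)=d_{i+1}(x,y,y)$ and $d_i(x,y,x)=d_{i+1}(x,y,x)$;
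- for odd $i<m$: $d_i(x,x,y)=d_{i+1}(x,x,y)$.

A finite idempotent algebra is *affine-free* if its variety omits types 1 and 2 of tame congruence theory. For $\mathbb A$ this is equivalent to bounded width [Barto and Kozik 14].

An instance is *critical* if it is unsatisfiable but becomes satisfiable when any one constraint is removed. The template has *finite duality* if the number of constraints in a critical instance is bounded.

**Theorem 1:** For every finite core template exactly one of the following holds.

1. $\mathbf A$ has finite duality. Then $\mathrm{Det}(n)$ and $\mathrm{Rand}(n)$ are $O(1)$.
2. $\mathbb A$ has a Kearnes–Kiss chain and $\mathbf A$ lacks finite duality. Then both are $\Theta(\log n)$.
3. $\mathbb A$ is affine-free and has no Kearnes–Kiss chain. Then $\mathrm{Det}(n)=\Theta(n/\log n)$ and $\mathrm{Rand}(n)=\Theta(\sqrt n)$.
4. $\mathbb A$ is not affine-free. Then both are $\Theta(n)$.

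The lower bounds hold on instances with $O(n)$ constraints.

In case 1 it suffices to test the variables of a critical subinstance, and in case 4 to test all variables. The remaining bounds occupy sections 3 to 5. The conditions cover all templates, and they are exclusive because the rates differ. They are also decidable, by [Larose et al 07] for finite duality and [Freese and Valeriote 09] for the others.

### 2.3. Results Taken from Elsewhere

**Fact A** ([Hobby and McKenzie 88], Theorem 9.11): A finite idempotent algebra has a Kearnes–Kiss chain iff its variety omits types 1, 2 and 5. In particular such an algebra is affine-free.

**Fact B** ([Valeriote 09]; see also [Larose and Tesson 09]): If $\mathbb A$ is not affine-free, then some quotient $M$ of a subalgebra has $|M|\ge2$ and carries an abelian group structure in which every operation is $\sum_i\lambda_i(x_i)$, for endomorphisms $\lambda_i$ summing to the identity. (A two-element algebra of projections counts as $\mathbb Z_2$.) If $\mathbb A$ is affine-free but has no Kearnes–Kiss chain, then some quotient of a subalgebra is term equivalent to $(\{0,1\},\wedge)$.

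**Fact C** ([Hobby and McKenzie 88], Theorem 2.8 and Chapter 4): Let $C$ be a finite simple affine-free algebra with $|C|\ge2$. Its minimal sets have two elements and are the edges of a connected graph on $C$. For each minimal set $U$ and all $a\ne a'$ there is a unary polynomial $P:C\to U$ with $P(a)\ne P(a')$.

For the next fact, give each variable $x$ a nonempty domain $D_x$ and restrict each relation to these domains. The instance is *arc consistent* if every relation projects onto the domain at each position. A *step* is a constraint with two chosen positions, leading from the variable in the first to the variable in the second. For a set $X$ of values and a step $s$, let $X+s$ be the set of entries in the second position of those tuples whose entry in the first lies in $X$. A *walk* is a sequence of consecutive steps, and $X+p$ is defined for a walk $p$ by iteration. Consider the condition

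> (W) for all closed walks $p,q$ at $x$ and all nonempty $X\subseteq D_x$, if $X+p+q=X$ then $X\cap(X+p)\neq\emptyset$.

**Fact D** ([Brady 22], section 3.15): Let the domains of an arc consistent instance be subalgebras of a finite idempotent affine-free algebra, and let its relations be subalgebras of the corresponding products. If (W) holds, the instance is satisfiable.

The special case of *cycle consistency*, where $a\in\{a\}+p$ for every $a\in D_x$ and every closed walk $p$ at $x$, is due to [Kozik 21].

Finally, let the vertices of a directed acyclic graph be labelled true or false, one false vertex being given. A *fault* is a false vertex all of whose predecessors are true.

**Fact E** ([Dymond and Tompa 85] and [Paul et al 77], with the equivalences of [Chan 13]): In a graph with $s$ vertices and bounded in-degree, a fault can be found by reading $O(s/\log s)$ labels. For each $s$ there is a graph with $O(s)$ vertices, in-degrees 0 and 2, and a single sink (the given false vertex) on which a deterministic method must read $\Omega(s/\log s)$ labels.

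## 3. Restoring Consistency with Logarithmically Many Tests

We show that, given a Kearnes–Kiss chain, every inconsistency can be laid out along a line and searched by bisection. The proof is an induction that requires a wider notion of instance.

In sections 3.1 to 3.3 each variable $x$ has a *sort* $A_x$. This is a finite idempotent algebra whose basic operations $d_0,\dots,d_m$ form a Kearnes–Kiss chain, with $m$ fixed. A constraint may have any arity, and its relation may be any subuniverse of the product of the sorts in its scope. Given subalgebras $B_x\le A_x$, we write $I|B$ for the instance $I$ with sorts and relations restricted to them.

### 3.1. Formulas and Their Levels

A *formula* over $I$ is an instance together with a map from its variables to those of $I$ that preserves sorts and sends constraints to constraints. The preimages of $x$ are its *copies*. If $I$ is satisfiable, so is every formula over $I$.

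**Definition:** The formulas of *level* 0 are a lone variable, and a single constraint on pairwise distinct variables. The formulas of level $k+1$ are those of level $k$, together with those obtained from disjoint formulas of level $k$ in one of the following ways. Only copies of the same variable may be identified.

- *Chaining.* Take $\Phi_1,\dots,\Phi_s$, with chosen variables $x_i,y_i$ in $\Phi_i$. Identify $y_i$ with $x_{i+1}$ for each $i<s$, and optionally $y_s$ with $x_1$.
- *Hanging.* Take $\Phi,\Psi_1,\dots,\Psi_s$. Identify one variable of each $\Psi_i$ with a variable of $\Phi$.

An instance is *$k$-sound* if all formulas of level $k$ over it are satisfiable.

Level depends only on the shape of a formula. In particular, every formula over a $k$-sound instance is itself a $k$-sound instance. The *range* of a formula at a variable is the set of values that its solutions take there. A range is a subuniverse.

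**Lemma 2:** Let $I$ be $(k+1)$-sound. Suppose that each $B_x$ is either $A_x$ or the range of a formula of level $k$ at a copy of $x$. Then $I|B$ is $k$-sound.

**Proof:** Given a formula of level $k$, hang on each copy of each $x$ the formula defining $B_x$. The result has level $k+1$ and so is satisfiable. ∎

**Lemma 3:** Suppose that every $k$-sound instance with sorts in a class $\mathcal K$ is satisfiable. Let $I$ be $(k+l)$-sound. For each $x$ in a set $X$ of variables, let $\phi_x$ be a homomorphism from $A_x$ onto a member of $\mathcal K$. Then there are values $z_x$ such that restricting each $x\in X$ to $\phi_x^{-1}(z_x)$ gives an $l$-sound instance.

**Proof:** Form an instance $J$ on $X$ with sorts $\phi_x(A_x)$. For each formula $\Phi$ of level $l$ over $I$, give $J$ a constraint with one position for each copy in $\Phi$ of a member of $X$. Its relation is the image, under the maps $\phi_x$, of the solution set of $\Phi$.

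Take a formula of level $k$ over $J$, and replace each constraint by the formula that defines it. The result is a formula of level $k+l$ over $I$, and the image of any of its solutions solves the original formula. So $J$ is $k$-sound, and every finite part of $J$ is satisfiable. As there are only finitely many assignments, $J$ has a solution $z$.

By the definition of $J$, every formula of level $l$ has a solution in which each copy of each $x\in X$ lies in $\phi_x^{-1}(z_x)$. These sets are subalgebras by idempotence. ∎

When the $\phi_x$ are identity maps, we say that Lemma 3 *pins* the variables of $X$.

### 3.2. Shrinking a Simple Sort

**Lemma 4:** Let $G$ be a sort with $|G|\ge2$, and let $0\in G$. Suppose that $R\le G^3$ contains $(g,0,g)$ and $(0,g,g)$ for all $g\in G$. Then $(0,0,g)\in R$ for some $g\ne0$.

**Proof:** We may replace $G$ by a minimal subalgebra properly containing $\{0\}$, and $R$ by its restriction. Suppose that the conclusion fails.

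Fix $g\neq0$. Applying $d_i$ to $(0,g,g),(g,0,g),(0,0,0)$ gives
$$\bigl(d_i(0,g,0),\ d_i(g,0,0),\ d_i(g,g,0)\bigr)\in R.$$
The third entry is $g$ for $i=0$ and is $0$ for $i=m$. It is unchanged from $i$ to $i+1$ when $i$ is odd, and the first two entries are unchanged when $i$ is even. Hence there are $u,v$ for which the subalgebra $\{w:(u,v,w)\in R\}$ properly contains $\{0\}$. By minimality, $(u,v,w)\in R$ for all $w\in G$.

Call $S\subseteq\{1,2,3\}$ *null* for a ternary term $d$ if $d(\bar w)=0$ whenever $\bar w$ is $0$ outside $S$. Subsets of null sets are null. We need two further properties.

(a) If $\{1\}$ and $\{2\}$ are null, so is $\{1,2\}$. Indeed, applying $d$ to $(w_1,0,w_1)$, $(0,w_2,w_2)$, $(0,0,0)$ gives $(0,0,d(w_1,w_2,0))\in R$, so $d(w_1,w_2,0)=0$.

(b) $S$ is null provided that $d$ vanishes on all tuples that are constant on $S$ and $0$ elsewhere. Indeed, let $\bar w$ be $0$ outside $S$. Apply $d$ to the triples $(u,v,w_j)$ for $j\in S$ and $(0,0,0)$ for $j\notin S$. This gives $(0,0,d(\bar w))\in R$, so $d(\bar w)=0$.

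By (b), passing from $d_i$ to $d_{i+1}$ does not affect whether $\{1\}$ and $\{2\}$ are null when $i$ is even, or whether $\{1,2\}$ is null when $i$ is odd. By (a), it therefore never affects whether $\{1,2\}$ is null. But $\{1,2\}$ is null for $d_m$ and not for $d_0$. ∎

**Lemma 5:** Let $C$ be a sort with $|C|\geq2$, and let $n$ be a power of two. There is a term operation $q(x,y_1,\dots,y_n)$ of $C$, other than the projection $x$, that returns $x$ whenever some $y_i$ equals $x$.

**Proof:** For $n=1$ take $q=y_1$. Suppose that $q$ works for $n$. In the algebra of $(n+1)$-ary term operations of $C$, let $G$ be generated by $x$ and $q$. Let $R\le G^3$ be generated by $(x,x,x)$, $(q,x,q)$ and $(x,q,q)$. Lemma 4 applies with $0=x$, and gives a ternary term $t$ with
$$t(x,q,x)=t(x,x,q)=x,\qquad t(x,q,q)\ne x.$$
Then $t\bigl(x,q(x,\bar y),q(x,\bar y')\bigr)$ works for $2n$. ∎

A *polynomial* of an instance $T$ is a family of maps $p_u:A_u\to A_u$, one for each variable $u$, of the form
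$$p_u(a)=t\bigl(a,\rho^1(u),\dots,\rho^s(u)\bigr),$$
where $t$ is a term and $\rho^1,\dots,\rho^s$ are solutions of $T$. Polynomials preserve every constraint of $T$ and are closed under composition.

**Lemma 6:** Let $C$ be a simple sort with $|C|\ge2$. Let $T$ be a satisfiable instance each of whose sorts is $C$ or has one element. Let $v$ be a variable of sort $C$, and let $\ell_1,\dots,\ell_n$ be variables with chosen values $z_1,\dots,z_n$. Suppose that for every $i$ and every $c\in C$, some solution takes $z_i$ at $\ell_i$ and $c$ at $v$. Then $T$ has a polynomial $p$ such that $p_{\ell_i}(z_i)=z_i$ for all $i$ and $p_v$ is not a permutation.

**Proof:** If $n=0$, take a constant polynomial. Otherwise repeat some $\ell_i$ until $n$ is a power of two, and take $q$ from Lemma 5. Choose $a,c_1,\dots,c_n$ with $q(a,c_1,\dots,c_n)\ne a$, and put $h(x,y)=q(x,y,c_2,\dots,c_n)$. Since $h(a,a)=a\neq h(a,c_1)$, Fact C gives a minimal set $\{b,b'\}$ with $h(a,b)\ne h(a,b')$.

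We first find a unary polynomial $P_1$ of $C$ such that $x\mapsto h(x,P_1(x))$ is not a permutation. If $h(\cdot,b)$ or $h(\cdot,b')$ is not a permutation, a constant will do. Otherwise choose $a'$ with $h(a',b)=h(a,b')$, so that $a'\neq a$. Let $P_1:C\to\{b,b'\}$ separate $a$ from $a'$, and put $Y=P_1^{-1}(b')$. If $x\mapsto h(x,P_1(x))$ were a permutation, then $h(Y,b')$ would be the complement of $h(C\setminus Y,b)$, which is $h(Y,b)$. We would then have $a\in Y$ iff $a'\in Y$, contrary to the choice of $P_1$.

For $i\ge2$ let $P_i$ be the constant $c_i$. Lift each $P_i$ to a polynomial $\hat P_i$ of $T$ by replacing each constant $c$ in it with a solution that takes $z_i$ at $\ell_i$ and $c$ at $v$. By idempotence, $\hat P_i$ fixes $z_i$ at $\ell_i$. Now put
$$p(x)=q\bigl(x,\hat P_1(x),\dots,\hat P_n(x)\bigr).$$
By Lemma 5, $p$ fixes $z_i$ at $\ell_i$ for every $i$. At $v$ it is the map $x\mapsto h(x,P_1(x))$. ∎

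### 3.3. A Bounded Level Suffices

**Theorem 7:** For all $m$ and $N$ there is a $k$ such that every $k$-sound instance whose sorts have at most $N$ elements is satisfiable.

**Proof:** Up to isomorphism there are finitely many such sorts. List them in order of nondecreasing size, and induct along the list. If all sorts have one element, level 0 suffices. Let $C$ be the next sort, and let $k\ge2$ suffice for the earlier ones.

Suppose that $C$ has a congruence $\theta$ other than the two trivial ones, and let $I$ be $2k$-sound. Apply Lemma 3 to the variables of sort $C$, with the maps $C\to C/\theta$. The result is $k$-sound and has only earlier sorts, so it is satisfiable.

Now let $C$ be simple, and let $I$ be $(3k+2)$-sound.

*Step 1: pinning.* Pin all variables of earlier sorts. The result $I_1$ is $(2k+2)$-sound, and each of its sorts is $C$ or has one element.

Call a formula of level 1 over $I_1$ a *block*. Call a variable *open* if it has sort $C$ and every block has range $C$ at each of its copies. Every other variable of sort $C$ can be restricted to a proper subalgebra by Lemma 2, which leaves a $(2k+1)$-sound instance. Then pin all variables that are not open. We obtain values $z_x$ such that the instance $I_2$, formed from $I_1$ by restricting each non-open $x$ to $\{z_x\}$, is $(k+1)$-sound.

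*Step 2: trees.* A *tree* is a formula over $I_1$ assembled from disjoint blocks by identifying copies of open variables, in such a way that the incidence graph of blocks and shared variables is a tree. Its *pins* are the copies of non-open variables. A solution is *pinned* if it takes the value $z_x$ at every copy of every non-open $x$. We claim that every tree $T$ has a pinned solution.

Blocks have full range at shared variables. So $T$ is satisfiable, and any solution of a connected set of its blocks extends to a solution of $T$.

For a pin $\ell$ and a non-pin $v$, let $\Phi_{\ell v}$ be the shortest chain of blocks leading from $\ell$ to $v$. It has level 2. Call $v$ *narrow* if, for some pin $\ell$ and some $c\in C$, no solution of $\Phi_{\ell v}$ takes the pinned value at $\ell$ and $c$ at $v$. In that case fix such an $\ell$, and let $B_v$ be the set of values at $v$ of the pinned solutions of $\Phi_{\ell v}$. This is a proper subalgebra of $C$. For any other non-pin put $B_v=C$. For a pin, let $B_\ell$ consist of its pinned value.

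With its pins fixed, $T$ is a formula over $I_2$, and hence is $(k+1)$-sound. By Lemma 2, $T|B$ is $k$-sound.

For each non-pin $v$ that is not narrow, Lemma 6 gives a polynomial of $T$ that fixes all pinned values and is not a permutation at $v$. Compose these polynomials, and take a power $e$ of the composite such that every $e_u$ is a retraction. Then $e$ fixes all pinned values and is not surjective at any of these $v$. Since $e$ carries pinned solutions of each $\Phi_{\ell v}$ to pinned solutions, $e_u(B_u)\subseteq B_u$ for all $u$.

Define $T'$ by giving each $u$ the universe $e_u(B_u)$ with the operations $e_u\circ d_i$, and restricting the relations to these universes. The new operations are idempotent, satisfy the Kearnes–Kiss identities, and preserve the restricted relations. Every sort of $T'$ is smaller than $C$. Moreover $T'$ is $k$-sound, because $e$ turns a solution of a formula over $T|B$ into a solution of the corresponding formula over $T'$. By induction $T'$ has a solution. This is a pinned solution of $T$, which proves the claim.

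*Step 3: cycle consistency.* For open $x$, consider all sets of values taken by the pinned solutions of a tree at a copy of $x$, and let $E_x$ be their intersection. Finitely many trees suffice to give the intersection. Joining them at the copies of $x$ gives a single tree $T_x$ whose set of values is exactly $E_x$. By the claim, $E_x$ is a nonempty subalgebra. For non-open $x$ put $E_x=\{z_x\}$.

Given a block, attach a copy of $T_y$ at each copy of each open variable $y$. The pinned solutions of the resulting tree restrict to solutions of the block that lie within $E$. By the definition of $E_x$ and the claim, they take every value of $E_x$ at every copy of $x$ in the block.

Single constraints are blocks, and so are closed chains of single constraints. Hence $I_2|E$ is arc consistent and cycle consistent. By Facts A and D it is satisfiable, and therefore so is $I$. ∎

### 3.4. The Search

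We return to instances over $\mathbf A$. A formula of level $k$ has a path decomposition with bags of size at most $w_k$, where $w_0=r$ and $w_{k+1}=2w_k+3$. For chaining, concatenate the decompositions after adding $x_1,x_i,y_i$ to the bags of $\Phi_i$. For hanging, insert the bags of $\Psi_i$ after a bag containing its point of attachment, uniting each with that bag.

An instance with bags of size at most $w$ can be built by a *program* with $w$ registers. The registers initially hold distinct variables. An instruction either puts a new variable into a register, or imposes a relation on the variables in specified registers. Applying Theorem 7 to the sort $(A;d_0,\dots,d_m)$ gives the following.

**Corollary 8:** If $\mathbb A$ has a Kearnes–Kiss chain, there is a $w$ such that over every unsatisfiable instance there is an unsatisfiable formula built by a program with $w$ registers.

**Proposition 9:** If $\mathbb A$ has a Kearnes–Kiss chain, then $\mathrm{Det}(n)=O(\log n)$.

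**Proof:** Take such a program for an unsatisfiable instance $I$. After $i$ instructions, let $\bar x_i$ list the variables of $I$ whose copies are in the registers. Let $Q_i\subseteq A^w$ be the set of register values that extend to a solution of the part built so far. Thus $Q_0=A^w$, and the last $Q_i$ is empty.

Each instruction either replaces one entry of $\bar x_i$ and frees that coordinate of $Q_i$, or intersects $Q_i$ with a constraint of $I$ on entries of $\bar x_i$. By deleting the stretch between any two equal pairs $(\bar x_i,Q_i)$, we obtain a sequence of such moves of length at most $n^w2^{|A|^w}$.

The statement $\sigma(\bar x_i)\in Q_i$ can be checked with $w$ tests. It is true at the start and false at the end. Binary search finds a move at which it turns from true to false. That move cannot be a replacement, so it imposes a constraint that $\sigma$ violates. ∎

## 4. Restoring Consistency with Sublinearly Many Tests

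Throughout this section $\mathbb A$ is affine-free. The aim is a refutation whose length is linear in the number of variables. First we remove from Fact D the requirement that domains be subalgebras.

**Lemma 10:** If the restriction of $I$ to arbitrary nonempty sets $D_x\subseteq A$ is arc consistent and satisfies (W), then $I$ is satisfiable.

**Proof:** Replace each domain and each restricted relation by the subalgebra that it generates. The new instance is arc consistent, and its solutions solve $I$. By Fact D it is enough to verify (W).

Let $X+p+q=X$ in the new instance, with $X$ nonempty and $p,q$ closed at $x$. Let $s$ consist of $j\geq1$ repetitions of $p+q$, where $j$ is chosen so that the binary relation of $s$ in the old instance is idempotent under composition. For $a\in D_x$, the set $Y=\{a\}+s$ in the old instance is nonempty and satisfies $Y+s=Y$. As $s$ is $p$ followed by a closed walk, (W) shows that $Y$ meets $Y+p$. So some value $b_a$ is reachable from $a$ both along $s$ and along $s+p$.

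Write an element of $X$ as $t(a_1,\dots,a_l)$, with $t$ a term and $a_i\in D_x$. In the new instance, $t(b_{a_1},\dots,b_{a_l})$ is reachable from this element along $s$ and along $s+p$. It therefore lies in $X\cap(X+p)$. ∎

A *claim* is a condition on the values of $\sigma$ at no more than two variables. A *refutation* is a sequence of claims ending in one that is always false. Each claim must follow from a bounded number of earlier claims, its *premisses*, together with at most one constraint.

**Theorem 11:** If $\mathbb A$ is affine-free, every unsatisfiable instance with $n$ variables has a refutation with $O(n)$ claims.

**Proof:** We maintain domains $D_x$, together with claims $\sigma(x)\in D_x$. Initially $D_x=A$. We stop when a domain is empty.

If arc consistency fails, one new claim shrinks a domain. It follows from one constraint and the domain claims for that constraint's variables.

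Otherwise (W) fails, by Lemma 10. So there are closed walks $p,q$ at some $x$ and a nonempty set $X$ such that $X+p+q=X$, while $X'=X+p$ is disjoint from $X$. Follow $p+q$ from $X$, and let $K$ be the set of pairs $(y,Y)$ encountered, where $y$ is the current variable and $Y$ the current set. Each $Y$ is a nonempty subset of $D_y$.

The steps taken make $K$ a strongly connected digraph, which contains $(x,X)$ and $(x,X')$. Along an arc from $(y,Y)$ to $(y',Y')$, the implication $\sigma(y)\in Y\supset\sigma(y')\in Y'$ follows from one constraint and at most $r$ domain claims. Take a spanning tree of $K$ directed towards $(x,X)$. Working outwards from its root, and using one claim for each $(y,Y)\in K$, derive
$$\sigma(y)\in Y\ \supset\ \sigma(x)\in X.$$
Do the same with $X'$ in place of $X$. Since $X$ and $X'$ are disjoint, the two claims for $(y,Y)$ exclude all of $Y$. For each variable $y$ occurring in $K$, choose one pair $(y,Y)\in K$, and use one further claim to replace $D_y$ by $D_y\setminus Y$.

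This round uses at most $3|K|$ claims. A variable occurs in at most $2^{|A|}$ pairs, and *every* variable that occurs loses a value. So at most $3\cdot2^{|A|}$ claims are spent per value removed. There are only $|A|n$ values to remove. ∎

**Proposition 12:** If $\mathbb A$ is affine-free, then $\mathrm{Det}(n)=O(n/\log n)$ and $\mathrm{Rand}(n)=O(\sqrt n)$.

**Proof:** Regard the $s=O(n)$ claims as a directed acyclic graph, with arcs from premisses to conclusions. Label each claim by its truth under $\sigma$. A label costs at most two tests, and the last claim is false. At a fault, the constraint used to derive the claim is violated. Fact E gives the deterministic bound.

The randomised bound uses the sampling device of [Aldous 83]. Evaluate $\lceil\sqrt s\,\rceil$ independent uniformly chosen claims. Start from the earliest false one, or from the last claim if none is false. Move to a false premiss for as long as there is one. The number of moves is at most the number of false claims before the starting point, and its expectation is at most
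$$\sum_{j=1}^{s}(1-j/s)^{\sqrt s}\le\sum_{j\ge1}e^{-j/\sqrt s}\le\sqrt s.$$
Markov's inequality completes the proof. ∎

## 5. Lower Bounds

For a randomised lower bound it suffices to give a distribution on $\sigma$ under which every deterministic strategy with few tests succeeds with probability less than $2/3$.

### 5.1. Hypotheses without Finite Duality

**Proposition 13:** In case 2 of Theorem 1, $\mathrm{Rand}(n)=\Omega(\log n)$.

**Proof:** Take a critical instance with $s$ constraints. Choose a constraint uniformly, and let $\sigma$ be a fixed assignment violating only that one. A deterministic strategy with $q$ tests has at most $|A|^q$ outcomes, so it succeeds with probability at most $|A|^q/s$. Thus $\Omega(\log s)$ tests are needed. It remains to find critical instances with $s=\Theta(n)$ for all large $n$.

Let $I$ be a large critical instance. Take a formula over it as in Corollary 8, and delete constraints until the formula is critical. Its image in $I$ is unsatisfiable, so it covers every constraint of $I$. Hence programs with $w$ registers build arbitrarily large critical instances.

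To each initial part of a program attach a *state*. This consists of the set $Q\subseteq A^w$ used in Proposition 9, and the family of all sets obtained in place of $Q$ by omitting one constraint instruction. There are finitely many states. The next state depends only on the current state and instruction, and the final state determines whether the instance is critical.

In a large enough critical program, the same state follows two different constraint instructions. Repeating the stretch between them gives critical instances whose sizes form an infinite arithmetic progression. Once unused variables are dropped, an instance with $s$ constraints has at most $rs$ variables. ∎

### 5.2. Transferring Hard Instances

The next lemma is the standard gadget construction, with attention paid to tests.

**Lemma 14:** Let $\phi$ be a homomorphism from a subalgebra of $\mathbb A$ onto $M$, where $|M|\ge2$. Let $J$ be an unsatisfiable instance over $M$ with $s$ constraints, whose scopes may contain constants. Suppose that its relations are subalgebras of $M^3$ that project onto $M^2$ at any two positions. Then there is an unsatisfiable instance $I$ over $\mathbf A$, of size $O(s)$, such that any strategy for $I$ gives one for $J$ with at most three times as many tests. This holds for deterministic and for randomised strategies.

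**Proof:** Fix a preimage under $\phi$ of each element of $M$. Introduce a variable $w_a$ for each $a\in A$, and replace each constant of $J$ by $w_a$, where $a$ is its chosen preimage.

For a constraint with relation $Q$, write the $l$ tuples of $\phi^{-1}(Q)$ as rows. The three columns are distinct, nonconstant elements of $A^l$. Take a copy of the structure $\mathbf A^l$, regarded as an instance. Identify each $(a,\dots,a)$ with $w_a$, and identify the three columns with the variables in the scope. Let $I$ be the union of these gadgets.

A solution of $I$ induces an endomorphism of $\mathbf A$ on the variables $w_a$. This is an automorphism, so after composing with its inverse we may suppose that each $w_a$ has value $a$. On each gadget the solution is then an idempotent polymorphism, and so it sends the columns to a tuple of $\phi^{-1}(Q)$. Applying $\phi$ would solve $J$. Hence $I$ is unsatisfiable.

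Given an assignment $\tau$ for $J$, put $\sigma(w_a)=a$, and let $\sigma(x)$ be the chosen preimage of $\tau(x)$. On the gadget of a constraint that $\tau$ satisfies, extend $\sigma$ by projection onto the appropriate row. On other gadgets extend it by a fixed value. Each value of $\sigma$ depends on at most three values of $\tau$. Any constraint violated by $\sigma$ lies in the gadget of a constraint violated by $\tau$. ∎

### 5.3. Conjunctive Inheritance

**Proposition 15:** In case 3, $\mathrm{Det}(n)=\Omega(n/\log n)$ and $\mathrm{Rand}(n)=\Omega(\sqrt n)$.

**Proof:** By Fact B, Lemma 14 applies to the Boolean relation $x\wedge y\supset z$. Given a directed acyclic graph with in-degrees 0 and 2, impose this relation on the two predecessors of each non-source vertex and the vertex itself. Replace the sources by the constant true and a designated sink by the constant false. The instance is unsatisfiable, and its violated constraints are the faults.

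Fixing the sources saves at most two readings: one can pretend that they are true, and then check the predecessors of the fault found. So Fact E gives the deterministic bound.

For the randomised bound, let $L=2^l$. Take vertices $(t,w)$ with $0\le t\le L+1$ and $w\in\{0,1\}^l$. For $t\le L$, the predecessors of $(t,w_1\dots w_l)$ are $(t+1,w_2\dots w_l0)$ and $(t+1,w_2\dots w_l1)$. The designated sink is $(0,0^l)$. There are $O(L^2)$ vertices.

Choose bits $b_1,\dots,b_L$ uniformly, and put $b_i=0$ for $i\le0$. Make the vertices $(t,b_{t-l+1}\dots b_t)$ false for $0\le t\le L$, and make all others true. The only fault is the false vertex in layer $L$.

Run a deterministic strategy with $q$ tests against a simulator that has, at each moment, exposed a prefix $b_1,\dots,b_i$. It answers a test of $(t,w)$, where $t\le L$, as follows.

- If $t<i+l$, it answers correctly. When the exposed bits do not settle the answer, it exposes further bits in order until one disagrees with $w$ or $b_t$ is reached. On average this exposes at most two bits.
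- If $t\ge i+l$, it answers true and exposes nothing.

The unexposed bits remain uniform given the history of the simulation. Each answer of the second kind is therefore wrong with probability $1/L$. So the simulated and real runs differ with probability at most $q/L$. The probability that more than $L-l$ bits are exposed is at most $2q/(L-l)$. If no more than $L-l$ are exposed, the output is right with probability at most $1/L$. For $q\le L/10$ and large $L$, these three quantities sum to less than $2/3$. ∎

### 5.4. Linear Equations

**Proposition 16:** In case 4, $\mathrm{Rand}(n)=\Omega(n)$.

**Proof:** Take the group $M$ of Fact B and an element $c\neq0$. Take a cubic graph on $s$ vertices in which every set $S$ of at most $s/2$ vertices has at least $\eta|S|$ boundary edges. For some fixed $\eta>0$, such graphs exist for all large even $s$.

Orient the edges and regard them as variables over $M$. Require the outflow minus the inflow to be $c$ at one fixed vertex and $0$ at all others. Summing shows that these equations are unsatisfiable, and Lemma 14 applies to them.

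Choose a vertex $v$ uniformly. Then choose an assignment uniformly among those that violate only the equation at $v$; these exist because the graph is connected. Suppose that $v$ and $v'$ are joined by a path avoiding an edge set $F$. Sending a flow of $c$ along that path is a bijection between the assignments for $v$ and those for $v'$, and it preserves the values on $F$.

Consider a decision tree of depth at most $\eta s/20$. At a node $\lambda$, delete the edges tested so far. Components with at most $s/2$ vertices together contain at most $s/10$ vertices, by expansion. So there is a component $K_\lambda$ with at least $9s/10$ vertices. By the bijection above, the probability of reaching $\lambda$ given $v$ has the same value $\pi_\lambda$ for all $v\in K_\lambda$.

The children of $\lambda$ have a common large component, which is contained in $K_\lambda$. Their values of $\pi$ therefore sum to $\pi_\lambda$, and the values at the leaves sum to 1. Each leaf names only one vertex. The probability of error is thus at least
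$$\sum_{\text{leaves }\lambda}\pi_\lambda\,\frac{|K_\lambda|-1}{s}\ \ge\ \frac9{10}-\frac1s,$$
which exceeds $1/3$ for large $s$. ∎

Since $\mathrm{Rand}(n)\le\mathrm{Det}(n)$, Propositions 9, 12, 13, 15 and 16 complete the proof of Theorem 1.

## 6. Comparison with Earlier Results

The nearest classification is that of [Atserias and Ochremiak 19]. It separates templates of bounded width, which have resolution refutations of constant width and polynomial size, from all others, which require long refutations. That separation does not determine the number of tests, since a refutation of polynomial size may involve every individual. Theorem 1 divides the bounded width templates into three classes and gives matching bounds for each. In particular, the $O(n/\log n)$ bound previously known for Horn formulas holds for every template of bounded width. The step that makes this possible is the linear bound of Theorem 11.

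Corollary 8 says that templates with a Kearnes–Kiss chain have bounded pathwidth duality, or equivalently that their unsatisfiable instances are definable in linear Datalog. This was conjectured in [Larose and Tesson 09]. The closest published results known to me cover majority polymorphisms [Dalmau and Krokhin 08] and near-unanimity polymorphisms [Barto et al 12]. Theorem 1 needs the general statement, so a full proof has been included. Induction on the sizes of domains is used in both of those papers. The device of shrinking domains by a compatible family of retractions comes from [Maróti 11].

Reductions along closed walks, as in section 4, come from the work on bounded width cited in section 1.2. They are also used by [Yoshida 26], who obtains sublinear satisfiability testers for bounded width templates on instances of bounded degree. There the instance is hidden, and need only be rejected when it is far from satisfiable. Here the instance is known, the assignment is hidden, and there may be just one violated constraint.

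The hard instances of section 5 are of familiar kinds. The layered random path is adapted from lower bounds for local search [Aldous 83], [Zhang 09], and [Göös and Pitassi 14] prove a square-root bound for pebbling formulas by another method. Direct proofs were given so that the rates are exact.

## 7. Conclusion

For local hypotheses, the three questions of the introduction have complete answers. Logarithmically many tests suffice exactly when the algebra of the hypotheses has a Kearnes–Kiss chain. Sublinearly many suffice exactly when the template has bounded width. There are four rates in all, and randomisation helps by more than a constant factor in only one of them.

The classification does not cover the whole of Delgrande's language. It leaves open hypotheses whose guards compose several recorded relations, and the case in which binary predicates must themselves be tested. It also assumes correct answers, as his model does.
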